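\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{st}{Statement}[section]

\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\sg}{\sigma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\conv}{conv}

\title{The Volume of a Weighted Gaussian Simplex by Projection along an Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the simplex with vertices $\sg_0X_0, \ldots, \sg_lX_l$, where the $X_i$ are independent standard Gaussian vectors in $\R^d$, the weights $\sg_i$ are positive, and $1 \leqslant l \leqslant d$. Moseeva proved that its volume is distributed as an explicit constant times a product of independent chi variables. We give a short self-contained proof by induction. Projecting the simplex along an edge merges two vertices and leaves a weighted Gaussian simplex of one dimension less.
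\end{abstract}

\maketitle

\section{Introduction and main result}

Write $\chi_k$ for a random variable distributed as the Euclidean norm $\|X\|$ of a standard Gaussian vector $X$ in $\R^k$. The factors in a product of such variables are always taken to be independent. Products of this kind describe the volumes of Gaussian simplices. If $1 \leqslant l \leqslant d$ and $X_0, \ldots, X_l$ are independent standard Gaussian vectors in $\R^d$, then
\begin{align}\label{pinned}
    |\conv(0, X_1, \ldots, X_l)|_l \eqd \frac{1}{l!}\,\chi_{d-l+1}\cdots\chi_d,
\end{align}
where $|\cdot|_l$ is the $l$-dimensional volume. This classical identity is proved by orthogonalizing the vectors one at a time and conditioning at each step (the Bartlett decomposition; see~\cite[Chapter~7]{And}).

For $\conv(X_0, \ldots, X_l)$, the right-hand side of~\eqref{pinned} acquires the factor $\sqrt{l+1}$. Miles~\cite{Miles} read this off from the moments of the volume; see also~\cite[Theorem~2.5]{GKT}. Randon-Furling and Zaporozhets~\cite[Theorem~6.1]{RFZ} gave each vertex its own weight and found the moments with the help of a result of Paouris and Pivovarov~\cite[Proposition~4.1]{PP}. They suggested the corresponding identity in distribution, which Moseeva then proved.

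\begin{thm}[{Moseeva~\cite[Theorem~1.1]{Mos}}]\label{main}
Suppose that $1 \leqslant l \leqslant d$, that $\sg_0, \ldots, \sg_l > 0$, and that $X_0, \ldots, X_l$ are independent standard Gaussian vectors in $\R^d$. Then
\begin{align}\label{law}
    |\conv(\sg_0X_0, \ldots, \sg_lX_l)|_l \eqd \frac{\sg_0\cdots\sg_l}{l!}\sqrt{\frac{1}{\sg_0^2} + \cdots + \frac{1}{\sg_l^2}}\;\chi_{d-l+1}\cdots\chi_d,
\end{align}
with independent chi variables on the right.
\end{thm}

The proof in~\cite{Mos} has two stages. For $l = d$, it reduces~\eqref{law} to~\eqref{pinned} by factoring the covariance matrix $M = (\sg_0^2 + \sg_i^2\delta_{ij})_{i,j=1}^l$ of the edges and evaluating $\det M$. For $l < d$, it uses the Blaschke--Petkantschin formula to show that the volume is independent of the direction of the simplex, projects onto $\R^l$, and cancels the resulting random Jacobian by means of characteristic functions.

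Known results allow one to bypass the second stage. The Gram matrix of the edges $\sg_iX_i - \sg_0X_0$ is a Wishart matrix with scale $M$, so the reduction to~\eqref{pinned} works for every $l$; this is the classical computation of the law of the generalized variance~\cite[Chapter~7]{And}. Equivalently, the simplex is the image under a Gaussian matrix of $\conv(\sg_0e_0, \ldots, \sg_le_l)$, with $e_0, \ldots, e_l$ orthonormal, whose volume is computed in~\cite[Lemma~3.5]{KZ}. This route, the shortest previously available one that we know, still has three parts: a linear reduction to standard Gaussian vectors, the evaluation of an $l \times l$ determinant, and the induction that proves~\eqref{pinned}.

Here we show that the induction alone is enough, once a rotation of two variables is inserted into its step. We project the simplex along the edge joining $\sg_0X_0$ and $\sg_1X_1$. All points of this edge have the same image, so we may represent it by whichever point is convenient. We choose the inverse-variance weighted mean of the endpoints, which is Gaussian and independent of their difference. The projection is then again a weighted Gaussian simplex, in which $\sg_0$ and $\sg_1$ are replaced by one weight $\tau$ with $\tau^{-2} = \sg_0^{-2} + \sg_1^{-2}$. This rule accounts for the square root in~\eqref{law}. The argument treats all $l \leqslant d$ together, involves neither $M$ nor its determinant, and does not assume~\eqref{pinned}.

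The ingredients are classical, and our contribution is only to combine them in this way. Conditioning on one vector and projecting along it is the idea behind~\eqref{pinned}. The rotation is the two-variable case of the weighted Helmert transformation; see~\cite{Lan}. For a different extension of~\eqref{pinned}, in which the origin is replaced by an arbitrary fixed vertex, a self-contained geometric proof was given by Paindaveine~\cite{Pai}.

Section~\ref{aux} records the elementary facts that we use, and Section~\ref{prf} contains the induction.

\section{Auxiliary results}\label{aux}

The standard Gaussian density has the same product form in every orthonormal coordinate system. Applied in $\R^{2d}$ and in $\R^d$, this gives the two parts of the following statement.

\begin{st}\label{gauss}
Let $X, X'$ be independent standard Gaussian vectors in $\R^d$.
\begin{enumerate}
    \item[(a)] If $a^2 + b^2 = 1$, then $aX' - bX$ and $aX + bX'$ are independent standard Gaussian vectors.
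    \item[(b)] Projecting $X$ orthogonally onto a fixed linear subspace $L$ gives a standard Gaussian vector in $L$.
\end{enumerate}
\end{st}

We also use a familiar variant of the base-times-height formula. As usual, a point has $0$-dimensional volume $1$.

\begin{lemma}\label{edge}
Let $1 \leqslant l \leqslant d$, let $y_0, \ldots, y_l \in \R^d$ with $y_0 \neq y_1$, and let $P$ be the orthogonal projection onto $(y_1 - y_0)^\perp$. Then
\begin{align*}
    |\conv(y_0, \ldots, y_l)|_l = \frac{\|y_1 - y_0\|}{l}\,|\conv(Py_1, \ldots, Py_l)|_{l-1}.
\end{align*}
\end{lemma}

\begin{proof}
The parallelotope spanned by $y_0 - y_1, y_2 - y_1, \ldots, y_l - y_1$ has volume $l!\,|\conv(y_0, \ldots, y_l)|_l$. Adding multiples of the first vector to the others preserves this volume, so we may replace $y_i - y_1$ by $Py_i - Py_1$ for $i \geqslant 2$. The result is a right prism of height $\|y_1 - y_0\|$ whose base has volume $(l-1)!\,|\conv(Py_1, \ldots, Py_l)|_{l-1}$.
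\end{proof}

\section{Proof of Theorem \ref{main}}\label{prf}

We prove~\eqref{law} by induction on $l \geqslant 0$, for all $d \geqslant l$ and all positive weights. For $l = 0$ the product of chi variables is empty and both sides equal $1$.

Let $l \geqslant 1$ and put
\begin{align*}
    s = \sqrt{\sg_0^2 + \sg_1^2}, \qquad
    \tau = \frac{\sg_0\sg_1}{s}, \qquad
    U = \frac{\sg_1X_1 - \sg_0X_0}{s}, \qquad
    Z = \frac{\sg_1X_0 + \sg_0X_1}{s}.
\end{align*}
By Statement~\ref{gauss}(a), the vectors $U, Z, X_2, \ldots, X_l$ are independent and standard Gaussian. In particular, $U \neq 0$ almost surely. Let $P$ be the orthogonal projection onto $U^\perp$. Since $\sg_1X_1 = \tau Z + (\sg_1^2/s)\,U$, we have $P(\sg_1X_1) = \tau PZ$, and Lemma~\ref{edge} gives
\begin{align}\label{step}
    |\conv(\sg_0X_0, \ldots, \sg_lX_l)|_l = \frac{s\|U\|}{l}\,V,
    \qquad
    V := |\conv(\tau PZ, \sg_2PX_2, \ldots, \sg_lPX_l)|_{l-1}.
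\end{align}

Conditionally on $U$, the vectors $PZ, PX_2, \ldots, PX_l$ are independent and standard Gaussian in the $(d-1)$-dimensional space $U^\perp$, by Statement~\ref{gauss}(b). By the induction hypothesis, the conditional law of $V$ is therefore that of
\begin{align}\label{rest}
    \frac{\tau\sg_2\cdots\sg_l}{(l-1)!}\sqrt{\frac{1}{\tau^2} + \frac{1}{\sg_2^2} + \cdots + \frac{1}{\sg_l^2}}\;\chi_{d-l+1}\cdots\chi_{d-1}.
\end{align}
This law does not depend on $U$, so $V$ is independent of $\|U\| \eqd \chi_d$. Inserting~\eqref{rest} into~\eqref{step} and using
\begin{align*}
    s\tau = \sg_0\sg_1, \qquad \frac{1}{\tau^2} = \frac{1}{\sg_0^2} + \frac{1}{\sg_1^2},
\end{align*}
we obtain~\eqref{law}. \qed

\begin{rem}
Formula~\eqref{pinned} follows from~\eqref{law} on taking $\sg_1 = \cdots = \sg_l = 1$ and letting $\sg_0 \to 0$. In this limit $U = X_1$ and $\tau = 0$, and the induction above becomes the classical one.
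\end{rem}

\end{document}
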